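# The Exact Gaussian Mechanism without a Trusted Server, at Optimal Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression schemes for federated learning can make the error on an aggregated mean exactly Gaussian, but the known homomorphic construction gives no privacy against the server. Discrete noise mechanisms give that privacy and lose exactness. We show that one round of secure aggregation, with messages of fixed length, achieves both. For any $\eta>0$ and $n$ clients with inputs in $[-c,c]^d$, the server outputs the mean plus an error with law exactly $\mathcal N(0,\sigma^2\mathrm I_d)$. Its whole view, including all shared randomness, satisfies Gaussian differential privacy with $1+\eta$ times the parameter of the central Gaussian mechanism. For fixed $\eta$, the optimal cost is $\Theta(d\log(1+c/\sigma)+\log(n+1))$ bits per client, for all $n,d,c,\sigma$. The factor $1+\eta$ cannot be replaced by $1$.

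## 1 INTRODUCTION

Private federated learning (FL) repeats one operation: releasing the mean of the clients' vectors with Gaussian noise. When the server is not trusted, the clients add their messages by secure aggregation (SecAgg) (Bonawitz et al., 2017), which works in a finite group. A continuous noise law does not fit naturally into such a group.

Hegazy, Leluc, Li and Dieuleveut (2024) showed that summed integer messages can nevertheless be decoded with an exactly Gaussian error. In their *aggregate Gaussian mechanism*, the server knows the randomness that produces the error, so privacy holds only against outside observers. The message length is also unbounded, and no matching lower bound is given. This leaves two questions: *(i) Can the Gaussian mechanism be realized exactly through SecAgg while keeping its privacy guarantee against the server? (ii) How many bits does this take?*

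**Related work.** The distributed discrete Gaussian (Kairouz et al., 2021), Skellam (Agarwal et al., 2021) and Poisson binomial (Chen et al., 2022b) mechanisms are private against the server, but their errors are only approximately Gaussian. Chen et al. (2022a) determined, up to logarithmic factors, the cost of matching the central *mean squared error* under SecAgg. Feldman and Talwar (2026) analyze Gaussian noise rounded to a fixed grid. Kalinin and Pagh (2026) study a dithered Gaussian mechanism and leave its integration with SecAgg as future work.

Exact simulation with privacy against the decoder is known for a single sender (Shahmiri et al., 2024; Liu et al., 2024). Those messages cannot be summed before decoding, so the guarantee against the server is a local one.

Our construction borrows three ideas. Encoding data in the parameter of a count comes from the Poisson binomial mechanism. Splitting geometric noise into negative binomial shares is standard in private summation (Goryczka and Xiong, 2017). Using analyticity for exact simulation is in the spirit of Bernoulli factories (Nacu and Peres, 2005).

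**Contributions.**

1. We construct a homomorphic, fixed-length, exactly Gaussian mechanism whose privacy against the server is within a factor $1+\eta$ of the central one. To our knowledge it is the first. One version also tolerates dropouts and collusion.
2. We prove matching lower bounds for all $n,d,c,\sigma$. They hold even without privacy, so distrusting the server costs only a constant factor in communication.
3. We show that a sum modulo $3$ gives a bounded unbiased estimate of *every* function of the mean that is holomorphic on a large enough disk. This turns an approximately Gaussian output into an exact one with almost no leakage.

**Notation.** We write $\log$ for the base-2 logarithm and $|\cdot|$ for the Euclidean norm. The density of $\mathcal N(0,v)$, extended to complex arguments, is $\phi_v$. The standard Gaussian density or measure in any dimension is $\phi$, the scalar distribution function is $\Phi$, and $I(p)=\phi(\Phi^{-1}(p))$. The class $\mathcal A_r$ consists of functions continuous on $\{|z|\le r\}$, holomorphic inside, and real on the real axis. Constants $C$ and $O(\cdot)$ are absolute unless subscripted. Proofs are in the appendix.

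## 2 BACKGROUND, MOTIVATION

**Quantized aggregation.** A public seed $S$, independent of the data, determines a finite abelian group. Client $i$ computes a group element $M_i$ from $S$, its input $x_i$ and private coins. The server sees $S$ and $\sum_iM_i$, and produces $Y$ using its own coins. The mechanism *uses $B$ bits* if the group has at most $2^B$ elements for every seed. As in Hegazy et al. (2024), local computation is over the reals.

**Definition 1** (Exactness). A mechanism is *exact* if $Y-\frac1n\sum_ix_i\sim\mathcal N(0,\sigma^2\mathrm I_d)$ for all inputs.

**Differential privacy.** Two laws $P,P'$ satisfy *$\mu$-Gaussian differential privacy* ($\mu$-GDP) if $|\Phi^{-1}(\mathbb E_Pf)-\Phi^{-1}(\mathbb E_{P'}f)|\le\mu$ for all tests $0\le f\le1$. We use two results of Dong et al. (2022).

- Composing $\mu_j$-GDP mechanisms gives $(\sum_j\mu_j^2)^{1/2}$-GDP.
- $\mu$-GDP is equivalent to $(\varepsilon,\delta_\mu(\varepsilon))$-DP for all $\varepsilon\ge0$, where
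$$\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$

Let $H$ be the set of clients who neither drop out nor collude with the server, and put $\alpha=|H|/n$. With ideal SecAgg, an honest-but-curious coalition learns about them only through the *view* $\mathcal V_H=(S,\sum_{i\in H}M_i)$.

**Definition 2** (Privacy factor). A mechanism has *privacy factor $\lambda$ for $H$* if, whenever one input $x_i$ with $i\in H$ is replaced by $x_i'$, the two laws of $\mathcal V_H$ satisfy $\lambda|x_i-x_i'|/(n\sigma)$-GDP.

The output of a trusted server has factor $1$. If clients could add real Gaussian noise shares with infinite precision, the view would have factor $1/\sqrt\alpha$. Dropouts do not affect exactness, because the server can simulate missing clients with input $0$.

**Application: FL algorithms.** Private gradient descent and Langevin dynamics access the data only through Gaussian-perturbed means. For bounded inputs, an exact mechanism leaves the law of their whole trajectory unchanged. With privacy factor $1+\eta$, their GDP composition bound, multiplied by $1+\eta$, also holds against the server.

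## 3 ELEMENTARY MECHANISMS

Divide the inputs by $n\sigma$ and put $\rho=c/\sigma$. Then $x_i\in[-\rho/n,\rho/n]^d$, and the target is $\mathcal N(\theta,\mathrm I_d)$ with $\theta=\sum_ix_i$. For a large absolute constant $m_0$, set
$$m=\lceil m_0\max(1,\rho)/\eta\rceil,\qquad R=m^4,\qquad T=m^{20},\qquad\gamma=2^{-m-1}.$$
We assume $\alpha\ge1/m$.

An *experiment* consists of a seed and encoders. Several experiments run in one round by using the product group and independent randomness. An experiment is:

- *$\ell$-pure* if moving one honest input by a distance $\Delta$ changes every log-probability of the honest sum, given the seed, by at most $\ell\Delta$;
- *$\lambda$-Gaussian* if the two views satisfy $\lambda\Delta$-GDP.

A *coin* is an experiment together with a randomized decision of the server. Its *bias* is the probability of success. Privacy statements about coins concern the whole view.

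### 3.1 The Ternary Probe

Suppose client $i$ holds a number $\tau_i$ with $|\tau_i|\le r/(6n)$, and let $\tau=\sum_i\tau_i$. The *probe* with radius $r$ and damping $A\ge2$ draws two independent public variables: $\zeta$ uniform on the complex circle of radius $r$, and $\xi$ exponential with mean $2$. Client $i$ sets
$$\Lambda_i=(A+\xi/2)/n-\xi\tau_i/\zeta$$
and sends $N_i^+-N_i^-\bmod3$, where the $N_i^\pm$ are independent Poisson variables with means $\operatorname{Re}\Lambda_i/3\mp\operatorname{Im}\Lambda_i/\sqrt3$. From the sum $M$, the server forms $w=2e^Ae^{2\pi\mathrm iM/3}$. Unless stated otherwise $A=2$, so that $|w|<15$.

**Proposition 1** (Probe). For every $f\in\mathcal A_r$, we have $\mathbb E[wf(\zeta)]=f(\tau)$. With respect to the $\tau_i$, the probe is $4e^{-\alpha A}/(\alpha^2r)$-pure.

In particular, if $|f-1|\le1/15$ on the disk, succeeding with probability $\frac12(1+\operatorname{Re}[w(f(\zeta)-1)])$ gives a coin of bias $f(\tau)/2$.

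### 3.2 The Tilt Coin

Gaussian tails have likelihoods that vary exponentially with the data. The next coin produces them with essentially no extra leakage.

**Proposition 2** (Tilt coin). Let $s>0$ and $|\tau_i|\le ms/n$. There is a coin of bias exactly $\gamma e^{\tau-2Rs}$ that is $(1+1/s)$-pure with respect to the $\tau_i$. Its group has at most $63(m+\min(Rs,n))$ elements.

### 3.3 The Poisson Quantizer

Let the inputs be scalars and $v=1-m^{-8}$. For an integer *range* $K\ge m^6$, set $b=K^5$. Client $i$ sends the difference of independent Poisson variables with means $(vb^2/n\pm bx_i)/2$, reduced modulo $4Kb$. The probability $P^K_\theta(j)$ of the residue $j$ depends only on $\theta$ and extends to an entire function.

**Proposition 3** (Poisson quantizer). For $|z|\le R$ and $-K\le u<K$,
$$bP^K_z(\lfloor bu\rfloor)=\phi_v(u-z)\,(1+O(K^{-2})).$$
The sum of $|P_z^K(j)|$ over the remaining residues is at most $e^{-K^2/3}$. The experiment is $CmK$-pure and $\lambda_0$-Gaussian, where $\lambda_0=(1+m^{-2})/\sqrt\alpha$.

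## 4 AGGREGATE MECHANISMS

### 4.1 Block Mechanisms

Split the coordinates into $N$ blocks of size $k$, padding with zeros, where $k\rho\le m$. Until Section 4.4, $\theta$ and $x_i$ refer to one block. The seed of a block has one of three types.

- It is *silent* with probability $p_*=e^{-m^9}$. Nothing is sent.
- It is a *candidate* $u\in\mathbb R^k$, $|u|>T\sqrt k$, with a density $\nu(u)$ specified below. Put $t=u/v$ and $s=|t|/\sqrt k$. The parties toss a *base coin* of bias $g(\theta)$ and the tilt coin for $\tau_i=\langle t,x_i\rangle$. If both succeed, the candidate *fires* and the output is $u$. This has probability
$$f_u(\theta)=g(\theta)\,\gamma\,e^{\langle t,\theta\rangle-2Rs}.$$
- It is *regular* with the remaining probability $p_0$.

The tilt coin applies because $|\langle t,x_i\rangle|\le sk\rho/n$. Whenever no output is specified, the server draws one from a fixed *default law*.

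### 4.2 Scalar Gaussian Mechanism

Take $k=1$, $\beta=m^{-8}$ and $v=1-\beta$.

**Step 1.** We first produce an approximately Gaussian variable $U$.

- A regular block runs the Poisson quantizer with range $T$, so $b=T^5$. If the residue has a representative $j\in[-Tb,Tb)$, then $U$ is uniform on $[j/b,(j+1)/b)$.
- The base coin runs the quantizer with range $m^6$ and succeeds on the residue $0$.
- The candidate density is $\nu(u)=m^{30}\gamma^{-1}e^{-u^2/(2v)+2R|u|/v}$.
- The default law is uniform on $[-1,1]$.

Let $h(u|\theta)$ be the density of $U$, extended holomorphically in $\theta$.

**Step 2.** We cancel the remaining error by moving mass locally. Fix a $C^1$ probability density $\psi$ supported on $[-\sqrt\beta,\sqrt\beta]$ with $\psi\le C/\sqrt\beta$ and $|\psi'|\le C/\beta$. Define
$$E(y,z)=\phi(y-z)-\int h(u|z)\phi_\beta(y-u)\,du,\qquad J(y,z)=\int_{-\infty}^yE(y',z)\,dy',$$
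$$\Gamma(y,u,z)=\partial_y\big[J(y,z)\,\psi(u-vy)\big].$$
Whatever the type of the block, the clients also run a probe of radius $R$ on their inputs. The server draws $Y$ from the density
$$y\mapsto\phi_\beta(y-U)+\operatorname{Re}\left[w\,\frac{\Gamma(y,U,\zeta)}{h(U|\zeta)}\right].\tag{1}$$

### 4.3 Less Than One Bit per Coordinate

When $\rho\le m^{-50}$, we can instead take $k=\lfloor m^{-50}/\rho\rfloor$ and $v=1$. Let $\mathcal B$ be the ball of radius $T\sqrt k$, and put $\kappa=m^{-4}$ and $a=1/(1-\kappa)$. The default law is $\phi(\cdot|\mathcal B)$.

A *damped probe* has $r=m^{-20}$ and $e^A=m^{24}$. It estimates $f(\tau)$ without bias by $\hat f=f(0)+\operatorname{Re}[w(f(\zeta)-f(0))]$.

**Step 1.** Let $\Xi(z)=\mathbb E\cos(z|G|/\sqrt k)$ with $G\sim\mathcal N(0,\mathrm I_k)$. Draw a public $y'$ uniformly on the sphere of radius $\sqrt k$, and run a damped probe on the numbers $\langle y',x_i\rangle$. Then
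$$\mathbb E\,\hat\Xi=\mathbb E\cos\langle G,\theta\rangle=e^{-|\theta|^2/2}.$$
The base coin succeeds with probability $\hat\Xi/2$. The candidate density is $\nu(u)=2\gamma^{-1}\phi(u)e^{2Rs}$.

**Step 2.** A regular block draws a public $y\sim\phi(\cdot|\mathcal B)$. Client $i$ sends the parity of a Poisson variable with mean $\frac12(n^{-1}\ln(1/\kappa)-a\langle y,x_i\rangle/\kappa)$. The total parity is a sign $\chi$ with mean $\kappa e^{a\langle y,\theta\rangle/\kappa}$. Put
$$F_1(z)=\frac{\phi(\mathcal B)}{p_0}\,\frac{e^z-\kappa}{1+\kappa\sinh(az/\kappa)},\qquad F_2(z)=\frac{\phi(\mathcal B)}{p_0}\,\frac{e^z}{1+\kappa\sinh(az/\kappa)}.$$
One damped probe on the numbers $\langle y,x_i\rangle$ gives estimates $\hat F_j$ of $F_j(\chi\langle y,\theta\rangle)$. An independent one gives $\hat\Xi$ as in Step 1. The server outputs $\chi y$ with probability $\hat F_1+\hat F_2(\hat\Xi-1)$.

**Proposition 4** (Blocks). Both constructions are well defined and output exactly $\mathcal N(\theta,\mathrm I_k)$. Moreover, with $\alpha=1$ in the case of Section 4.3:

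1. $\int\nu(u)e^{(1-m^{-3})|t|^2/2}\,du\le e^{-km^{30}}$.
2. The regular experiment is $\lambda_0$-Gaussian and $\sqrt k\,m^{22}$-pure.
3. The base coin is $\sqrt k\,m^9$-pure. For every candidate $u$, there is a $\sqrt k\,m^9$-pure coin of bias $(1-f_u(\theta))/2$.

Each experiment in items 2 and 3 uses $O(\log m)$ bits.

### 4.4 Fixed Length

Run the blocks independently, and let $\Omega\sim\mathbb P$ be the vector of their seeds. Set $t_j=0$ and $s_j=0$ for blocks without a candidate. Call $\Omega$ *long* if $\sum_js_j^2>Nm^{60}$, and *short* otherwise. For a long seed, we guess publicly which candidates fire and verify the guess with a single tilt coin.

Let $\mathcal C$ be the set of candidate blocks. For $F\subseteq\mathcal C$, define a coin that succeeds when all of the following succeed:

- the base coin of each block in $F$;
- the coin of bias $(1-f_{u_j})/2$ of each block in $\mathcal C\setminus F$;
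- one tilt coin with $\tau_i=\sum_{j\in F}\langle t_j,x_{i,j}\rangle$ and $s=\sum_{j\in F}s_j$. If $F=\emptyset$, the server tosses a coin of bias $\gamma$ instead.

The bias of this coin is
$$\frac1{W_F}\prod_{j\in F}f_{u_j}(\theta_j)\prod_{j\in\mathcal C\setminus F}(1-f_{u_j}(\theta_j)),\qquad W_F=\gamma^{|F|-1}2^{|\mathcal C\setminus F|}.\tag{2}$$

The final mechanism keeps the short seeds. It replaces each long seed by the pairs $(\Omega,F)$, with weights $W_F\,\mathbb P(d\Omega)$. The weight of the all-silent seed is adjusted to make the total $1$.

On the seed $(\Omega,F)$, the parties toss the coin (2) and run the regular blocks. On success, the server proceeds as if exactly the candidates in $F$ had fired. On failure, it uses the default law in every block. In the scalar construction, Step 2 is applied afterwards.

### 4.5 Theoretical Analysis

**Theorem 1** (Complexity). Let $n,d\ge1$, $c,\sigma>0$ and $\eta\in(0,1)$, with inputs in $[-c,c]^d$.

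(a) There is an exact mechanism that has privacy factor $(1+\eta)/\sqrt\alpha$ for every $H$ with $\alpha\ge\eta$, and uses
$$B\le\log(n+1)+Cd\log\frac{2+c/\sigma}{\eta}\quad\text{bits}.$$

(b) There is an exact mechanism that has privacy factor $1+\eta$ for $H=\{1,\dots,n\}$, and uses
$$B\le\log(n+1)+C_\eta\big(1+d\log(1+c/\sigma)\big)\quad\text{bits}.$$

**Theorem 2** (Lower bound). Every exact mechanism on $[-c,c]^d$, private or not, satisfies
$$B\ge\max\Big\{\log(n+1),\ d\log\big(1+\sqrt{2/\pi}\;c/\sigma\big)\Big\}.$$
No exact mechanism has privacy factor $1$ for $H=\{1,\dots,n\}$.

For fixed $\eta$, these theorems determine the optimal cost up to a constant factor. The constants are large, and we do not claim that the dependence on $\eta$ is optimal.

## 5 EUCLIDEAN INPUTS AND PRIVACY

In private FL the inputs are usually clipped to the unit ball. The central Gaussian mechanism is then $\mu$-GDP under replacement of one client, with $\mu=2/(n\sigma)$.

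**Corollary 1.** Fix $\eta>0$. On the unit ball, the least number of bits used by an exact mechanism whose view is $(1+\eta)\mu$-GDP is
$$\Theta_\eta\Big(d\log\Big(1+\frac{n\mu}{\sqrt d}\Big)+\log(n+1)\Big).$$

**Remark 1** (The price of exactness). For $n\mu\ge\sqrt d$, the first term has the order of the lower bound of Chen et al. (2022a) for unbiased estimators with the same mean squared error. Exactness then costs only a constant factor and an additive $\log(n+1)$. For $n\mu\ll\sqrt d$, the first term is of order $n\mu\sqrt d$, whereas their scheme matches the mean squared error with $\tilde O(n^2\mu^2)$ bits. In that regime, exactness at fixed length has a polynomial price.

| Scheme | Homomorphic | Fixed length | Exactly Gaussian | Private against server |
|---|---|---|---|---|
| Shifted layered (Hegazy et al.) | no | yes | yes | no |
| Aggregate Gaussian (Hegazy et al.) | yes | no | yes | no |
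| Liu et al. (2024) | no | no | yes | local guarantee |
| Discrete Gaussian, Skellam, Poisson binomial | yes | yes | no | yes |
| Theorem 1 | yes | yes | yes | yes |

## References

- N. Agarwal, P. Kairouz, Z. Liu (2021). The Skellam mechanism for differentially private federated learning. *NeurIPS*.
- K. Bonawitz et al. (2017). Practical secure aggregation for privacy-preserving machine learning. *CCS*.
- W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh (2022a). The fundamental price of secure aggregation in differentially private federated learning. arXiv:2203.03761.
- W.-N. Chen, A. Özgür, P. Kairouz (2022b). The Poisson binomial mechanism for secure and private federated learning. arXiv:2207.09916.
- T. Cubitt, D. Leung, W. Matthews, A. Winter (2011). Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Trans. Inf. Theory*.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
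- J. Dong, A. Roth, W. Su (2022). Gaussian differential privacy. *JRSS B*.
- V. Feldman, K. Talwar (2026). Rounding suffices: Gaussian noise discretization and sampling for private federated learning. arXiv:2612.45655.
- S. Goryczka, L. Xiong (2017). A comprehensive comparison of multiparty secure additions with differential privacy. *IEEE TDSC*.
- M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut (2024). Compression with exact error distribution for federated learning. *AISTATS*; arXiv:2310.20682.
- N. Kalinin, R. Pagh (2026). Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320.
- P. Kairouz, Z. Liu, T. Steinke (2021). The distributed discrete Gaussian mechanism for federated learning with secure aggregation. *ICML*.
- Y. Liu, W.-N. Chen, A. Özgür, C. T. Li (2024). Universal exact compression of differentially private mechanisms. *NeurIPS*.
- Y. Lyubarskii, R. Vershynin (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*.
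- Ş. Nacu, Y. Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
- A. M. Shahmiri, C. W. Ling, C. T. Li (2024). Communication-efficient Laplace mechanism for differential privacy via random quantization. *ICASSP*.

# Appendix

## A Additional results on privacy

We use three standard properties of $I$.

- It is concave and symmetric about $1/2$, so $\min(p,1-p)\le\sqrt{\pi/2}\,I(p)$.
- For $p\le1/2$, we have $p\sqrt{\ln(2/p)}\le CI(p)$.
- By the Neyman–Pearson lemma, for every test $f$ and unit vector $e$,
$$\Big|\int f(y)\langle y,e\rangle\phi(y)\,dy\Big|\le I\Big(\int f\phi\Big).\tag{3}$$

Move one input along a segment at unit speed, and let $p$ be the expectation of a test of the view. If $|p'|\le\lambda I(p)$ always holds, then $\Phi^{-1}(p)$ is $\lambda$-Lipschitz and the experiment is $\lambda$-Gaussian. Replacing $f$ by $1-f$, it suffices to check this when $p\le1/2$. In particular, an $\ell$-pure experiment is $2\ell$-Gaussian.

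Since the seed is public, the smallest $\delta$ for which two views are $(\varepsilon,\delta)$-close in a given direction is the integral of the same quantity over seeds. We call this function of $\varepsilon$ the *profile*.

**Lemma 1** (Rare seeds). Fix two inputs at distance $\Delta>0$, and let $\lambda\ge1$. Suppose that on a set $\mathcal R$ of seeds the experiment is $\ell(S)$-pure. Suppose also that the other seeds contribute at most $\delta_{\lambda\Delta}(\varepsilon)$ to the profile, in both directions, for all $\varepsilon\ge0$. If
$$\mathbb E\big[\mathbf 1_{\mathcal R}\,\ell e^{\ell^2/(2\lambda^2)}\big]\le\frac{e^{-\lambda^2\Delta^2}}{3m^2},$$
then the views satisfy $(\lambda+m^{-2})\Delta$-GDP.

*Proof.* A seed in $\mathcal R$ has profile at most
$$(1-e^{\varepsilon-\ell\Delta})_+\le\ell\Delta\,\mathbf 1\{\ell\Delta>\varepsilon\}\le\ell\Delta\,e^{\ell^2/(2\lambda^2)}e^{-\varepsilon^2/(2\lambda^2\Delta^2)}.$$
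Also, $\partial_\mu\delta_\mu(\varepsilon)=\phi(\varepsilon/\mu-\mu/2)\ge\frac13e^{-\varepsilon^2/(2\mu^2)-\mu^2/8}$. Integrating over $\mu\in[\lambda\Delta,(\lambda+m^{-2})\Delta]$ shows that the increase of $\delta_\mu(\varepsilon)$ covers the contribution of $\mathcal R$. ∎

We will apply the lemma with $\ell=|t|+L$, where $L\ge m$ and $\lambda\ge1+m^{-2}$. The inequalities $\ell^2\le(1+m^{-2})|t|^2+2m^2L^2$ and $\ell\le\exp(m^{-3}|t|^2+m^3+L)$ give
$$\ell e^{\ell^2/(2\lambda^2)}\le\exp\big((1-2m^{-3})|t|^2/2+2m^2L^2\big).\tag{4}$$

## B Proofs of technical results

### B.1 Proof of Proposition 1

We have $\operatorname{Re}\Lambda_i\ge(A+\xi/3)/n$ and $|\operatorname{Im}\Lambda_i|\le\xi/(6n)$. Hence the Poisson means are nonnegative, even without the contribution of $A$. With $\omega=e^{2\pi\mathrm i/3}$, the Poisson generating function gives $\mathbb E\,\omega^{N_i^+-N_i^-}=e^{-\Lambda_i}$. Therefore
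$$\mathbb E[w\mid\zeta]=\int_0^\infty e^{-\xi}e^{\xi\tau/\zeta}\,d\xi=\frac1{1-\tau/\zeta}.$$
The first claim is now Cauchy's integral formula.

Given the seed, the honest sum equals $j$ with probability $\frac13(1+2\operatorname{Re}[\omega^{-j}e^{-\sum_H\Lambda_i}])$. The part of the noise due to $A$ is uniform on $\mathbb Z_3$ with probability $1-e^{-\alpha A}$. So each probability is at least $(1-e^{-2\alpha})/3\ge\alpha/4$. Its derivative in $\tau_i$ has modulus at most
$$\frac{2\xi}{3r}e^{-\alpha A-\alpha\xi/3}\le\frac{e^{-\alpha A}}{\alpha r}.$$
Dividing proves the second claim. ∎

### B.2 Proof of Proposition 2

*Case $Rs\ge n$.* Client $i$ sends $0$ with probability $a_i=e^{\tau_i-2Rs/n}\le1/e$, and $1$ otherwise, modulo $n+1$. If the sum is $0$, the server succeeds with probability $\gamma$. The bias is $\gamma\prod_ia_i$, as required. Both $\ln a_i$ and $\ln(1-a_i)$ are $1$-Lipschitz in $\tau_i$.

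*Case $Rs<n$.* Let $q=\lceil20(m+Rs)\rceil$. Client $i$ adds two independent variables: a Poisson variable with mean $2Rs/n-\tau_i$, and a negative binomial variable with generating function $(2-X)^{-m/n}$. It sends the result modulo $q$.

With $\Lambda=2Rs-\tau$, the residue $0$ has probability $2^{-m}e^{-\Lambda}G(\tau)$, where
$$G(\tau)=\sum_{l\ge0}[X^{lq}]\,(1-X/2)^{-m}e^{\Lambda X}.$$
For complex $|\tau|\le Rs$, we have $|\Lambda|\le3Rs$. Evaluating the majorant series at $X=3/2$ gives
$$|G(\tau)-1|\le(2/3)^q\,4^me^{9Rs/2}\le e^{-6m}.$$
A probe of radius $Rs$ therefore yields a coin of bias $1/(2G(\tau))$. We succeed if this coin succeeds and the residue is $0$. The bias is $\gamma e^{\tau-2Rs}$, and the group has $3q$ elements.

Let $Q$ be the law of the honest sum before reduction. Since $\alpha m\ge1$, this sum contains an independent geometric variable with ratio $1/2$. Hence $Q(j-1)\le2Q(j)$ for all $j$. The Poisson part gives $\partial_{\tau_i}Q(j)=Q(j)-Q(j-1)$, which has modulus at most $Q(j)$. So the count is $1$-pure, and reduction modulo $q$ preserves this. The probe adds at most $4m^2/(Rs)\le1/s$. ∎

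### B.3 Proof of Proposition 3

Put $\tilde v=\alpha v\in[1/(2m),1]$. Before reduction, the honest sum is a difference of Poisson variables with means $\lambda_\pm=(\tilde vb^2\pm bz)/2$, where $z=\sum_Hx_i$. Let $p_z(j)$ be its mass function, extended to complex $|z|\le R$.

*Local estimate.* For $u=j/b$ with $|u|\le3K$, Fourier inversion gives
$$bp_z(j)=\frac1{2\pi}\int_{-\pi b}^{\pi b}e^{\Psi(\xi)}d\xi,\qquad\Psi(\xi)=-\tilde vb^2\Big(1-\cos\frac\xi b\Big)+\mathrm ibz\sin\frac\xi b-\mathrm iu\xi.$$
The integrand is entire and $2\pi b$-periodic. We may therefore translate the contour by $\xi_0=\mathrm i(z-u)/\tilde v$, where $|\xi_0|\le8mK$. For real $|\xi|\le K^2$, Taylor's formula gives
$$\Psi(\xi_0+\xi)=-\frac{(u-z)^2}{2\tilde v}-\frac{\tilde v\xi^2}2+O(K^8/b^2).$$

For real $K^2\le|\xi|\le\pi b$, we have $\operatorname{Re}\Psi(\xi)\le-2\tilde v\xi^2/\pi^2+R|\xi|$. On the segment from $\xi$ to $\xi_0+\xi$, we have $|\Psi'|\le C|\xi|$. Thus $\operatorname{Re}\Psi(\xi_0+\xi)\le-\tilde v\xi^2/6\le-K^4/(12m)$. This part of the integral is negligible, since $|\phi_{\tilde v}(u-z)|\ge\frac13e^{-16mK^2}$.

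Moving $u$ by at most $1/b$ changes $\phi_{\tilde v}(u-z)$ by a factor $1+O(mK/b)$. Hence
$$bp_z(j)=\phi_{\tilde v}(u-z)(1+O(K^{-2}))\quad\text{for }|j|\le3Kb,\ u\in[j/b,(j+1)/b].\tag{5}$$

*Tails.* We have $|\lambda_+|+|\lambda_-|\le\tilde vb^2+R^2/(2\tilde v)$ and $\big||\lambda_+|-|\lambda_-|\big|\le bR$. For $a=\pm3K/\tilde v$,
$$\sum_j|p_z(j)|e^{aj/b}\le e^{|\lambda_+|e^{a/b}+|\lambda_-|e^{-a/b}-\tilde vb^2}\le\exp\Big(\frac{\tilde va^2}2+R|a|+\frac{R^2}{2\tilde v}+O(1)\Big).$$
Therefore
$$\sum_{|j|\ge3Kb}|p_z(j)|\le e^{-4K^2/\tilde v}.\tag{6}$$
If $-Kb\le j<Kb$, every other representative of its residue has modulus at least $3Kb$. So (5) and (6), with $\alpha=1$, prove the first two claims.

*Privacy.* Let $P_z$ be the reduced honest law. Let $\bar P_z$ be the law of $\lfloor bZ\rfloor\bmod4Kb$ for $Z\sim\mathcal N(z,\tilde v)$, continued holomorphically.

Fix a real $z_0$ with $|z_0|\le m$, and let $|z-z_0|\le1/(mK)$. Then $|\phi_{\tilde v}(u-z)|\le C\phi_{\tilde v}(u-z_0)$ for $|u|\le4K$. Every residue has $\bar P_{z_0}(j)\ge e^{-3K^2/\tilde v}$, and the Gaussian tails also obey (6). It follows that
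$$|P_z(j)-\bar P_z(j)|\le CK^{-2}\bar P_{z_0}(j),\qquad|P_z(j)|\le CP_{z_0}(j).$$
By Cauchy's estimate, the second inequality gives $CmK$-purity. The first gives $|\partial_z(P_z-\bar P_z)(j)|\le C(m/K)\bar P_{z_0}(j)$ at $z_0$.

Let a test have means $p\le1/2$ and $\bar p$ under the two laws. Then $\bar p\le(1+CK^{-2})p$, so $I(\bar p)\le(1+CK^{-2})I(p)$. By (3),
$$|p'|\le I(\bar p)/\sqrt{\tilde v}+C(m/K)p\le\lambda_0I(p).\qquad∎$$

### B.4 Proof of Proposition 4

**Scalar construction.** For $|u|>T$, the integrand in item 1 is at most $m^{30}2^{m+1}e^{-m^{-3}u^2/8}$. This proves item 1 and shows $p_0=1-O(e^{-m^9})$.

Item 2 and the bound for the base coin follow from Proposition 3. For $|z|\le R$, we have $|f_u(z)|\le e^{R^2-RT}\le1/15$. So a probe of radius $R$ gives the other coin in item 3.

We next show that
$$h(u|z)=\phi_v(u-z)(1+O(m^{-12}))\quad\text{for }|z|\le R\text{ and almost every }u.\tag{7}$$
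There are three contributions to $h$.

- On $|u|<T$, regular seeds contribute the right-hand side of (7), by Proposition 3.
- On $|u|>T$, candidates contribute $\nu(u)f_u(z)=m^{30}P^{m^6}_z(0)e^{uz/v-u^2/(2v)}$, which has the same form.
- The default law has a weight of modulus at most $p_*+e^{-T^2/3}+2\int\nu\le2e^{-m^9}$. This is negligible, since $|\phi_v(u-z)|\ge e^{-m^8}$ on $[-1,1]$.

By (7) and dominated convergence, all the integrals in Step 2 define functions of $z$ in $\mathcal A_R$. By the identity theorem, $\int h(u|z)\,du=1$, so $\int E(y,z)\,dy=0$.

Now use the identity
$$\phi_v(u-z)\phi_\beta(y-u)=\phi(y-z)\,\phi_{v\beta}(u-vy-\beta z).$$
Since $|\beta z|\le\sqrt\beta$, the modulus of the last factor has integral at most $C$ in $u$. It is also at least $1/(C\sqrt\beta)$ when $|u-vy|\le\sqrt\beta$.

The first fact and (7) give $|E(y,z)|\le Cm^{-12}|\phi(y-z)|$. The same bound holds for $J$: integrate from $-\infty$ if $y\le\operatorname{Re}z$ and from $+\infty$ otherwise, and use the boundedness of the Mills ratio. Hence
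$$|\Gamma(y,u,z)|\le Cm^{-12}\beta^{-1}|\phi(y-z)|\,\mathbf 1\{|u-vy|\le\sqrt\beta\}.$$
The second fact then gives $|\Gamma(y,u,z)/h(u|z)|\le Cm^{-8}\phi_\beta(y-u)$. So (1) is nonnegative. It integrates to $1$, because $\Gamma$ is the $y$-derivative of a compactly supported function.

By Proposition 1, the average of (1) over the probe is $\phi_\beta(y-U)+\Gamma(y,U,\theta)/h(U|\theta)$. Since $\int\Gamma\,du=\partial_yJ=E$, the density of $Y$ is
$$\int h(u|\theta)\phi_\beta(y-u)\,du+E(y,\theta)=\phi(y-\theta).$$

**Construction of Section 4.3.** Outside $\mathcal B$, we have $2Rs\le m^{-3}|u|^2/8$. So the integral in item 1 is at most
$$2^{m+2}e^{-km^{37}/4}(4m^3)^{k/2}\le e^{-km^{30}}.$$
In particular $\phi(\mathcal B)/p_0=1+O(e^{-m^9})$.

Both $|\langle y,x_i\rangle|$ and $|\langle y',x_i\rangle|$ are at most $Tk\rho/n\le m^{-30}/n$. So the Poisson means are nonnegative and the damped probes apply.

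On $|z|\le m^{-20}$, we have $\Xi(z)-1=O(|z|^2)$ and $F_2(z)-F_2(0)=O(|z|)$. The choice of $a$ cancels the linear term of $F_1$, so $F_1(z)-F_1(0)=O(|z|^2)$. As $|w|=2m^{24}$,
$$\hat\Xi=1+O(m^{-16}),\qquad\hat F_1=1-\kappa+O(m^{-16}),\qquad\hat F_2=O(m^4).$$
Hence all the prescribed probabilities lie in $[0,1]$.

In a regular block, $\chi y$ has density $\phi(u|\mathcal B)(1+\kappa\sinh(a\langle u,\theta\rangle/\kappa))$. Given $\chi y=u$, it is kept with probability
$$F_1(\langle u,\theta\rangle)+F_2(\langle u,\theta\rangle)(e^{-|\theta|^2/2}-1).$$
Regular seeds therefore contribute $\phi(u-\theta)-\kappa\phi(u)$ on $\mathcal B$. Candidates contribute $\nu(u)f_u(\theta)=\phi(u-\theta)$ outside $\mathcal B$. The remaining mass is $\kappa\phi(\mathcal B)$, so the default law contributes $\kappa\phi(u)$ on $\mathcal B$. The total is $\phi(u-\theta)$.

For item 2, differentiate the log-probability of the regular view in a unit direction $e$. By the formula for the mean of $\chi$ and Proposition 1, the result is
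$$\langle\chi y,e\rangle+O(m^{-4})\big(|\langle y,e\rangle|+|\langle y',e\rangle|\big).$$
Its modulus is at most $2T\sqrt k$, which gives purity.

Let $f$ be a test with mean $p\le1/2$. The density of $\chi y$ is at most $(1+m^{-4})\phi$, so (3) gives $|\mathbb E[f\langle\chi y,e\rangle]|\le(1+m^{-4})I(p)$. Both $X=\langle y,e\rangle$ and $X=\langle y',e\rangle$ satisfy $\mathbb Ee^{X^2/C}\le2$. Jensen's inequality then gives $\mathbb E[f|X|]\le Cp\sqrt{\ln(2/p)}\le CI(p)$. Thus $|p'|\le(1+Cm^{-4})I(p)\le\lambda_0I(p)$.

For item 3, the base coin is $\sqrt k$-pure. For the other coin, compute $\hat\Xi$ and run an independent ordinary probe of radius $Rs$ on the numbers $\langle u,x_i\rangle$. Then
$$\hat f_u=\tfrac12\hat\Xi\,\gamma\operatorname{Re}[we^{\zeta-2Rs}]$$
has mean $f_u(\theta)$ and lies in $[-1,1]$. Succeed with probability $(1-\hat f_u)/2$. This experiment is $2\sqrt k$-pure. ∎

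### B.5 Proof of Theorem 1

Let $t=(t_1,\dots,t_N)$, so that long seeds are those with $|t|^2>Nkm^{60}$. Item 1 of Proposition 4 gives $\mathbb E\,e^{(1-m^{-3})|t|^2/2}\le2^N$. Also, $\sum_FW_F\le2^{m+1}3^N$. Therefore
$$\int_{\rm long}\sum_FW_F\,e^{(1-2m^{-3})|t|^2/2}\,d\mathbb P\le2^{m+1}6^Ne^{-Nkm^{57}/2}\le e^{-Nkm^{56}}.\tag{8}$$

*Exactness.* By (8), the new seeds have total weight at most $p_*^N$. So the adjusted weight of the all-silent seed is nonnegative.

By (2), drawing $(\Omega,F)$ and succeeding has the same weight as drawing $\Omega$ in the independent block mechanism and having exactly $F$ fire. The short seeds other than the all-silent one are unchanged. In both mechanisms, all remaining mass produces the default law in every block. The two output laws thus coincide, and Proposition 4 gives exactness.

*Length.* By Proposition 2 and Jensen's inequality, a short seed uses
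$$O(N\log m)+\sum_j\log(m+Rs_j)=O(N\log m)$$
bits. A seed $(\Omega,F)$ involves a single tilt coin, so it uses at most $\log(n+1)+O(N\log m)$ bits.

*Privacy.* Change one honest input by $\Delta_j$ in block $j$, and let $\Delta^2=\sum_j|\Delta_j|^2$. Then $|\Delta_j|^2\le4k\rho^2\le4m^2$. Every factor $\lambda$ used below satisfies $\lambda^2\le2m$.

First consider one block of the independent mechanism. Its regular and silent seeds contribute at most $\delta_{\lambda_0|\Delta_j|}$ to the profile. By Propositions 2 and 4, a candidate is $(|t_j|+L)$-pure with $L=\sqrt k\,m^{10}$. By (4) and item 1, the expectation in Lemma 1 is at most $e^{2km^{22}-km^{30}}$, which is small enough. So the block is $(\lambda_0+m^{-2})$-Gaussian. By composition, so is the product of all blocks.

Now consider the fixed-length mechanism. Its short seeds contribute no more to the profile than they did in that product, because the all-silent seed contributes zero. By Cauchy–Schwarz over the blocks, a seed $(\Omega,F)$ is $(|t|+L)$-pure with $L=\sqrt{Nk}\,m^{23}$. Here the joint tilt coin is $(|t|+\sqrt k)$-pure, since $\sum_{j\in F}s_j\ge(\sum_{j\in F}|t_j|^2/k)^{1/2}$. By (4) and (8), the expectation in Lemma 1 is at most
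$$e^{2Nkm^{48}-Nkm^{56}}\le\frac{e^{-8Nm^3}}{3m^2}.$$
So the mechanism is $(\lambda_0+2m^{-2})$-Gaussian.

In the scalar construction, each probe of Step 2 is $4m^{-2}$-pure. Together they are $8m^{-2}$-Gaussian. The total factor is at most $\lambda_0+10m^{-2}\le(1+\eta)/\sqrt\alpha$.

*Conclusion.* Part (a) is the scalar construction, with $N=d$. For part (b), use the same construction if $\rho>m^{-50}$; then $d\log m\le C_\eta d\log(1+\rho)$. Otherwise use Section 4.3. There $m$ depends only on $\eta$, and $N=\lceil d/k\rceil\le1+2m^{50}d\rho$. ∎

### B.6 Proof of Theorem 2

We keep the normalization of Section 3.

*The dimension term.* This is the usual bound for exact channel simulation (see Cubitt et al., 2011). Let $\mathsf D(\cdot|S,M)$ be the decoding kernel. The measure $\mathbb E_S\sum_M\mathsf D(\cdot|S,M)$ has mass at most $2^B$ and dominates the output law for every input. Hence
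$$2^B\ge\int\sup_{\theta\in[-\rho,\rho]^d}\phi(y-\theta)\,dy=\big(1+\rho\sqrt{2/\pi}\big)^d.$$

*The client term.* Suppose the group always has at most $n$ elements. Fix the seed and all private coins. Let $a_i$ be the difference between the messages of client $i$ on the inputs $0$ and $(\rho/n)e_1$. Two of the $n+1$ partial sums of the $a_i$ coincide, so $\sum_{i\in\mathcal I}a_i=0$ for some nonempty interval $\mathcal I$.

Start with all inputs equal to $(\rho/n)e_1$. Setting those in $\mathcal I$ to zero leaves the view unchanged and lowers $\theta_1$ by at least $\rho/n$. A union bound over the at most $n^2$ intervals gives, for every $y$,
$$1-\Phi(y-\rho)\le n^2\big(1-\Phi(y-\rho+\rho/n)\big).$$
This is false for large $y$. Thus $2^B\ge n+1$.

*Privacy factor 1.* Let $x_1=te_1$ with $0<t\le\rho/n$, and let the other inputs be zero. Write $P_t$ for the law of the view. Factor $1$ would give $\mathrm{KL}(P_t\|P_0)\le t^2/2$, while the outputs have divergence exactly $t^2/2$. Equality in the data processing inequality forces
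$$\frac{dP_t}{dP_0}(\text{view})=e^{tY_1-t^2/2}\quad\text{almost surely under the zero input}.$$
So $Y_1$ is a function of the view, and takes finitely many values given $S$.

The law of $S$ does not depend on $t$. Hence $\mathbb E_0[e^{tY_1}\mid S]=e^{t^2/2}$ almost surely, simultaneously for all rational $t\in(0,\rho/n]$. Both sides are entire in $t$, so $Y_1$ is Gaussian given $S$. This is a contradiction. ∎

### B.7 Proof of Corollary 1

The unit ball contains the cube with $c=1/\sqrt d$, so Theorem 2 gives the lower bound.

For the upper bound, we adapt the truncation argument of Lyubarskii and Vershynin (2010). Let $\eta'\le1/2$ be small. A $p\times d$ standard Gaussian matrix with $p\ge d$ has all its singular values within $\sqrt d+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

Apply this to a $D\times d$ matrix $G$ and to its at most $(eD/d)^d$ submatrices with $d$ rows. If $D/d$ is a large enough constant depending on $\eta'$, then with positive probability the isometry $V=G(G^\top G)^{-1/2}$ has every $d$-row submatrix of norm at most $C\sqrt{(d/D)\ln(eD/d)}\le\eta'$. Fix such a $V$.

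Given $x$, let $z_1$ be $Vx$ with its $d$ largest coordinates in absolute value set to zero. Then
$$|z_1|\le|x|,\qquad\|z_1\|_\infty\le|x|/\sqrt d,\qquad|x-V^\top z_1|\le\eta'|x|.$$
Iterate on the residual and sum. For $|x|\le1$, this gives $z$ with $V^\top z=x$, $|z|\le1/(1-\eta')$ and $\|z\|_\infty\le2/\sqrt d$.

Apply Theorem 1(b) to these vectors $z$, with parameter $\eta'$, and multiply the output by $V^\top$. The error is exactly $\mathcal N(0,\sigma^2\mathrm I_d)$. The view is $\frac{1+\eta'}{1-\eta'}\mu$-GDP, and the cost has the stated order. Choosing $\eta'$ small enough completes the proof. ∎
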